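# Reproving the Most Probable Sentence Bound: A Case Study in Replacing Search with Evenly Spaced Guesses

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most probable tag sequence of a sentence under a pCFG is NP-hard, but Corlett and Penn (2021) showed that it can be done in $\mathcal O(n^4R)$ time. Here $n$ is the sentence length, and $1/R$ is the share of the sentence's probability held by the tag sequence of its best parse. Their proof analyzes the frontier of an $A^*$ search. We give a proof with no frontier to analyze. Lay the tag sequences end to end on a unit interval, each taking up its share of the probability. The best one has length at least $1/R$, so it contains a multiple of $1/R$, and it suffices to try every multiple. The same lemma gives the trade-off between accuracy and time. For grammars in Chomsky normal form, a separate argument lowers the bound to $\mathcal O(n^3R)$.

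## 1 Introduction

Many inference problems in natural language processing are hard in the worst case, yet become easy when the model concentrates its probability on a few answers. A natural way to explain this is to take a search procedure and show that concentration keeps the search small. Most of the effort then goes into describing what the search visits.

In this paper we show that the effort can be avoided for the Most Probable Sentence (MPS) problem. We fix the number of candidate answers in advance, so that the running time can be read off the algorithm. The pigeonhole principle then shows that some candidate is optimal.

Section 3 states the problem and the bound of Corlett and Penn (2021). Section 4 gives the algorithm, and Section 5 completes the proof. The later sections are not needed for that proof: Section 6 treats early stopping and entropy, Section 7 saves a factor of $n$, and Section 8 considers other models.

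## 2 Previous Work

The hardness of MPS is due to Sima'an (2002). The only published proof of the $\mathcal O(n^4R)$ bound that we know of is Corlett and Penn's. They run $A^*$ over partial tag sequences, scored by a restricted parser, and argue that it terminates with an optimum. They then compare the scores of expanded and unexpanded nodes, show that the queue conserves probability, isolate the expanded nodes that have no expanded child, and count these nodes and their ancestors. We keep their idea of restricting the parser, but use none of their lemmata.

Earlier, de la Higuera and Oncina (2011, 2013) showed how to find a most probable string in time polynomial in the inverse of its probability. Their idea is to retain only prefixes whose probability exceeds a threshold, and to bound the number of these. It can be adapted to give a shorter proof of the present bound than Corlett and Penn's, and it is the simplest alternative that we know. We compare both with ours in Section 5.

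One can also draw random candidates and keep the best. Shorvon et al. (2026) analyze this strategy in terms of min-entropy. It allows a probability of failure, so it does not give the theorem at full strength.

Our ingredients are not new. The assignment of intervals to sequences is arithmetic coding (Cover and Thomas, 2006), and the use of evenly spaced points is systematic sampling (Madow, 1949). The closest work is that of Vilnis et al. (2023), who combine the two to draw diverse samples from language models. Their Proposition 6 is the pigeonhole observation that we use. Our contribution is to apply it to exact optimization, where any known solution supplies a safe spacing, and so to dispense with the analysis of a search.

## 3 Tagging and the Main Bound

Let $G$ be a pCFG with a set $T$ of pre-terminals, or *tags*. Each word $x$ in a tree is introduced by a lexical rule $r\to x$ with $r\in T$. Let $s=s_1\cdots s_n$ be a sentence with probability $P=p_G(s)>0$.

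For a sequence $a$ of at most $n$ tags, define its *weight* $w(a)$ to be the total probability of the trees with yield $s$ whose tag sequence begins with $a$. The empty sequence $\epsilon$ has weight $P$.

**Most Probable Sentence Problem (MPS)**

*Instance:* $G$ and $s$ as above.
*Question:* Which $\sigma\in T^n$ has the largest weight?

We write $M$ for this largest weight.

**Theorem 3.1** (Corlett and Penn, 2021) *For every sentence $s$ drawn from a pCFG $G$, a deterministic algorithm solves MPS exactly in*
$$\mathcal O\big(n^4\,p_G(s)/p_G(\tau(s))\big)$$
*time, where:*

- *$\tau(s)$ is the tag sequence of a most probable tree with yield $s$, and*
- *$p_G(\tau(s))=w(\tau(s))$ is the probability of $s$ with its tags restricted to $\tau(s)$.*

As in the original, the constant may depend on $G$, and arithmetic operations have unit cost. The only result that we import is ordinary cubic-time parsing, which the original also assumes.

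**Parsing Fact** (e.g., Stolcke, 1995) *For a fixed pCFG, the total probability of a string of length $n$, and a most probable tree for it, can be computed in $\mathcal O(n^3)$ time. Unary and empty rules are allowed.*

**Proof of Theorem 3.1:** Compute $P$, $\tau(s)$ and $h=w(\tau(s))$, which takes $\mathcal O(n^3)$ time by the Parsing Fact and Lemma 4.1 below. Since $0<h\le M$, Lemma 5.1 gives an optimal sequence in $\mathcal O(n^4P/h)$ time. ■

## 4 Weights, Intervals and the Algorithm

To find a weight, we parse with some of the tags fixed. This can be done with an unmodified parser.

**Lemma 4.1** *Any weight $w(a)$ can be computed in $\mathcal O(n^3)$ time.*

**Proof:** Form a pCFG $G'$ by splitting the probability of each lexical rule $r\to x$ equally between $r\to x$ and $r\to x^r$, where $x^r$ is a new word that only $r$ generates. A tree with $n$ words uses $n$ lexical rules, so
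$$w(r_1\cdots r_k)=2^n\,p_{G'}(s_1^{r_1}\cdots s_k^{r_k}\,s_{k+1}\cdots s_n).$$
Apply the Parsing Fact to $G'$. ■

Next we give each sequence $a$ an interval $I(a)$ of length $w(a)$, open on the left and closed on the right. Fix an order on $T$, and set $I(\epsilon)=(0,P]$. If $|a|<n$, every tree counted by $w(a)$ has exactly one next tag, so
$$w(a)=\sum_{r\in T}w(ar).$$
We may therefore cut $I(a)$ into consecutive intervals $I(ar)$ of lengths $w(ar)$. After $n$ rounds of cutting, the intervals $I(\sigma)$ with $\sigma\in T^n$ partition $(0,P]$.

To *decode* a point $z\in(0,P]$ is to find the $\sigma\in T^n$ with $z\in I(\sigma)$. Start from $a=\epsilon$ and repeat the following $n$ times: compute the weights $w(ar)$, cut $I(a)$ accordingly, and replace $a$ with the $ar$ whose interval contains $z$. This yields $\sigma$ and $w(\sigma)$ after $n|T|$ weight computations.

For a spacing $0<h\le P$, the algorithm is:

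> **Sweep**$(h)$: Decode the points $h,\,2h,\,\dots,\,\lfloor P/h\rfloor h$, and return the heaviest sequence found.

As an example, suppose that "Time flies like an arrow" has three tag sequences, with weights $0.25P$, $0.40P$ and $0.35P$ in that order. Suppose that the best single tree carries the third, because the weight of the second is divided among several trees. Then $h=0.35P$. The points $0.35P$ and $0.70P$ decode to the second and third sequences, and the second is returned.

## 5 Analysis

**Lemma 5.1** *Sweep$(h)$ takes $\mathcal O(n^4P/h)$ time. If $h\le M$, its output is optimal.*

**Proof:** There are at most $P/h$ points, and each needs $n|T|$ weights at $\mathcal O(n^3)$ time apiece.

Let $\sigma$ be optimal, with $I(\sigma)=(y,y+M]\subseteq(0,P]$. If $h\le M$, the first multiple of $h$ greater than $y$ is at most $y+h\le y+M$. It is therefore one of the points tried, and it decodes to $\sigma$. ■

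This completes the proof of Theorem 3.1.

Both $A^*$ and threshold pruning maintain a changing collection of prefixes. A proof based on either must show that the collection never loses the optimum, and that it does not grow too large. Here there is no such collection, so there is no invariant to maintain about it and no bound to prove on its size. The algorithm holds just one current sequence and the best one so far. The price is that it decodes every point, whereas a search may finish well within its bound.

Nothing is hidden in the dependence on the grammar. $G'$ is at most twice the size of $G$, and the factor $|T|$ is also paid at each expansion of the $A^*$ search.

## 6 Trading Accuracy Against Time

Corlett and Penn's early-stopping result (their Theorem 6.1) requires a second pass through their frontier argument. Its counterpart here is Lemma 5.1 with a different spacing. For an integer $k\ge0$, let $\sigma_k$ be the output of Sweep$(2^{-k}P)$. By the lemma, either $\sigma_k$ is optimal or $M<2^{-k}P$. Taking the heavier of $\sigma_k$ and $\tau(s)$, we obtain:

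**Theorem 6.1** *In $\mathcal O(n^42^k)$ time we can find a tag sequence $\hat\sigma$ with*
$$\frac{M}{w(\hat\sigma)}\le\max\Big\{1,\;2^{-k}\,\frac{p_G(s)}{p_G(\tau(s))}\Big\}.$$

So either the answer is exact, or the initial error bound $p_G(s)/p_G(\tau(s))$ has improved by $k$ bits.

Their Lemma 5.5 sharpens Theorem 3.1 by putting $M$ in the denominator. We recover this as well, with an entropy bound as a consequence.

**Theorem 6.2** *MPS can be solved in $\mathcal O(n^4P/M)$ time. This is $\mathcal O(n^42^{H_s})$, where $H_s$ is the entropy in bits of the tag sequence given $s$.*

**Proof:** Compute $\sigma_0,\sigma_1,\dots$, and stop when $w(\sigma_k)\ge2^{-k}P$. At that point $2^{-k}P\le M$, so $\sigma_k$ is optimal by Lemma 5.1. By the same lemma, the test succeeds at $k=\lceil\log_2(P/M)\rceil$. The number of points decoded is thus at most $1+2+\dots+2^k<4P/M$. Finally, summing over the $\sigma\in T^n$ of positive weight,
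$$H_s=\sum_\sigma\frac{w(\sigma)}{P}\log_2\frac{P}{w(\sigma)}\ \ge\ \log_2\frac PM.\qquad ■$$

## 7 Removing a Factor of $n$

So far, we have parsed afresh for every weight. Suppose now that $G$ is in Chomsky normal form, with start symbol $S$. Then a whole decoding costs no more than one parse, up to a constant. We use the inside-outside recurrences (Baker, 1979), scheduled from left to right in the manner of Stolcke's forward probabilities (see also Opedal et al., 2023).

Let $r_1,r_2,\dots$ be the tags chosen during a decoding. For each nonterminal $A$ and $0\le i<j\le n$, define:

- $\gamma_A(i,j)$, the total probability of the trees with root $A$ and yield $s_{i+1}\cdots s_j$;
- $\beta_A(i,j)$, the same sum with the tags fixed to $r_{i+1}\cdots r_j$; and
- $\alpha_A(i,j)$, the total probability of the partial trees with root $S$ and frontier $s_1\cdots s_i\,A\,s_{j+1}\cdots s_n$ whose first $i$ words have the tags $r_1\cdots r_i$.

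The table $\gamma$ is the usual inside chart, which we compute beforehand in $\mathcal O(n^3)$ time. At step $k=0,\dots,n-1$, the tags $r_1,\dots,r_k$ are known.

First, if $k\ge1$, set $\beta_A(k-1,k)=[A=r_k]\,p(A\to s_k)$, where brackets denote an indicator. Then for $i=k-2,\dots,0$, compute
$$\beta_A(i,k)=\sum_{B,C}\ \sum_{i<m<k}p(A\to BC)\,\beta_B(i,m)\,\beta_C(m,k).$$

Second, the leaf $A$ of a partial tree is the root, a left child or a right child. So for $j=n,\dots,k+1$, compute
$$\begin{aligned}
\alpha_A(k,j)={}&[A=S,\ k=0,\ j=n]\\
&+\sum_{B,C}\ \sum_{j<m\le n}p(B\to AC)\,\alpha_B(k,m)\,\gamma_C(j,m)\\
&+\sum_{B,C}\ \sum_{0\le m<k}p(B\to CA)\,\alpha_B(m,j)\,\beta_C(m,k).
\end{aligned}$$

Each entry on a right-hand side has been computed by the time it is needed. It depends only on tags already chosen when it was computed, so it never needs revision. The weights required to choose the next tag are
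$$w(r_1\cdots r_k\,r)=\alpha_r(k,k+1)\,p(r\to s_{k+1}).$$

Step $k$ fills $\mathcal O(n)$ entries in $\mathcal O(n)$ time each, so a decoding takes $\mathcal O(n^3)$ time. Thus:

**Theorem 7.1** *For a pCFG in Chomsky normal form, Theorems 3.1, 6.1 and 6.2 hold with $n^3$ in place of $n^4$.*

## 8 Other Applications

Lemma 5.1 uses the grammar only to compute weights. It therefore applies to any model in which:

- the candidates are the sequences in $T^n$, with nonnegative weights summing to $P>0$, and
- the total weight of the candidates with a given prefix can be computed in time $c\ge1$.

Given any candidate of weight $h>0$, the sweep finds an optimal one in $\mathcal O(cn|T|P/h)$ time. This covers marginal MAP inference in HMMs, and in Bayesian networks and CRFs of bounded treewidth.

## 9 Conclusions

The bound of Corlett and Penn follows from cubic-time parsing and the fact that a half-open interval of length at least $h$ contains a multiple of $h$. Each factor in the bound corresponds to one loop of the algorithm: at most $p_G(s)/p_G(\tau(s))$ guesses, $n$ tags per guess, and $\mathcal O(n^3)$ time per tag. The proof leaves open how large that ratio is for the grammars used in practice.
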